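\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\spect}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\PR}{\mathrm{PR}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{The computational threshold of Gabor phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

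\begin{document}

\begin{abstract}
We study how hard it is to compute a signal whose Gabor magnitudes match given spectrogram samples in the maximum norm. The samples lie on a square lattice of small mesh $s$, come from a spectrogram bounded by one, and carry errors of size at most $\eps$.

For signals of one variable we give a polynomial-time algorithm with error $O\big(s^{-1}\ln(1/s)(\sqrt\eps+e^{-\pi/(16s^2)})\big)$. The bound requires no connectivity and does not depend on the size of the sampled region. Conversely, for every $A>\pi/8$ and all small $s$, it is NP-hard to attain the error $c_Ae^{-\pi/(16s^2)}$ at noise level $\eps=e^{-A/s^2}$, although a much better fit exists. Hence, unless $\mathrm P=\mathrm{NP}$, the logarithmic oversampling in the semidefinite scheme of Jaming and Rathmair is needed by every efficient lattice method whose worst-case error is a fixed power of $\eps$. The transition occurs at $s^2\ln(1/\eps)=\pi/8$.

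For signals of two or more variables, oversampling does not remove the obstruction. There it is NP-hard to reach a certain accuracy depending only on the dimension, however small the fixed parameters $s$ and $\eps$ are.
\end{abstract}

\maketitle

\section{Introduction}

In audio processing and in ptychography one records the modulus of a short-time Fourier transform and wishes to compute a signal that explains the record. The basic model is the Gabor transform
$$
\G f(x,\omega)=2^{d/4}\int_{\R^d}f(t)e^{-\pi|t-x|^2}e^{-2\pi i\omega\cdot t}\,dt,\qquad f\in L^2(\R^d),
$$
with $d=1$ for sound and $d=2$ for images. The data are noisy samples of the spectrogram $\spect f=|\G f|^2$ on a finite part of a lattice $s\Z^{2d}$.

Theorems on uniqueness and stability say how close to $f$ a signal must be if it fits the data. They leave open whether such a signal can be found in reasonable time. Finding one is the task that practical methods, such as that of Griffin and Lim \cite{GLim}, set themselves. It makes sense even when $f$ is not identifiable, and any obstacle to it is purely computational.

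\subsection{Aim of this paper \& related results}

Stability of Gabor phase retrieval is governed by the connectivity of the spectrogram \cite{GR}. No lattice gives uniqueness for all of $L^2(\R)$ \cite{AW,GL1}; for recent work on other sampling sets see \cite{DGLT}. Reconstruction with guarantees is available in Gaussian shift-invariant spaces \cite{GL2} and in finite-dimensional models \cite{PMVI}.

Our starting point is the work of Jaming and Rathmair \cite{JR}, who treat general $f\in L^2(\R)$ with $\|\spect f\|_\infty\le1$ and sample errors at most $\eps$. They estimate relative phases of nearby points by holomorphic extension, and then complete a rank one matrix by a semidefinite program, following \cite{DJ}. This recovers the Gabor coefficients on a finite set $\Lambda$ with an error of order $\eps^{1/4}$. Their theorem requires
\begin{equation}\label{eq:JR}
\eps\lesssim\lambda_2^2,\qquad \eps\lesssim|\Lambda|^{-2},\qquad s^2\ln\frac{2}{3\eps}\le0.09,
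\end{equation}
where $\lambda_2$ is the spectral gap of a graph attached to $f$. So the spectrogram must be connected, the noise must decrease as the signal gets longer, and the sampling density must grow like $\ln(1/\eps)$. Our aim is to decide which of these restrictions belong to the problem and which belong to the method.

NP-hardness is known for some phase retrieval problems with very few measurements, for instance for frames with one more vector than the dimension \cite{FMNW} and for phaseless polynomial interpolation \cite{PS}. Here the measurement vectors are fixed by the model and their redundancy $s^{-2d}$ is arbitrarily large. We know of no earlier hardness result in this setting.

\subsection{Contribution}

We prove three theorems on fitting Gabor magnitudes in the maximum norm, with the normalization and the noise model of \cite{JR}.

For $d=1$, the first two conditions in \eqref{eq:JR} are unnecessary. Up to a factor polynomial in $1/s$, the accuracy $\sqrt\eps+e^{-\pi/(16s^2)}$ can be reached in polynomial time for every signal (Theorem \ref{thm:alg}).

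The third condition is necessary up to the value of the constant. Going a constant factor below $e^{-\pi/(16s^2)}$ is NP-hard, even at noise level $e^{-A/s^2}$ with $A$ arbitrarily large (Theorem \ref{thm:hard}; the factor depends on $A$, and $s$ must be small). Together, the two theorems determine the best error exponent attainable in polynomial time, provided $\mathrm P\ne\mathrm{NP}$ (Corollary \ref{cor:threshold}).

For $d\ge2$, a condition that ties the noise to the size of the problem cannot be avoided. However small $s$ and $\eps$ are fixed, reaching a certain constant accuracy is NP-hard (Theorem \ref{thm:images}).

The hardness statements are worst-case statements about finding a fit. They do not concern typical signals, and we do not claim that the hard instances have unique solutions.

\subsection{Main ideas}

\subsubsection*{Planarity in place of a spectral gap}
As in \cite{JR,PMVI} we first estimate relative phases and then solve an angular synchronization problem \cite{Sin}. We use only nearest neighbours, so that the graph is planar. By duality, synchronization becomes a problem about flows with demands modulo one. We solve it in a weighted maximum norm within a factor $6$.

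\subsubsection*{Aliasing as a binary choice}
For two suitably placed Gaussians, the lattice samples see only the cosine of the relative phase. This is the ambiguity found in \cite{AW}. Squeezing the Gaussians raises its size to $e^{-\pi/(16s^2)}$. We build a wall of such pairs whose sign choices encode a Boolean formula. The main analytic step is to show that an \emph{arbitrary} signal fitting the data has to make one of the two choices at each pair.

\subsubsection*{Winding numbers}
In a phase space of dimension four or more, a spectrogram can be concentrated on tubes that pass each other. The winding number of the phase around a tube survives small errors over any distance, and junctions of tubes add winding numbers. Fitting the spectrogram then amounts to finding a bounded integer solution of a linear system.

\subsection{Outline}
Section \ref{sec:results} states the problem, the algorithm and the theorems. Section \ref{sec:prelim} collects analytic tools, and Section \ref{sec:sync} treats synchronization on planar graphs. The three theorems are proved in Sections \ref{sec:proofalg}, \ref{sec:proofhard} and \ref{sec:proofimages}.

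\section{Algorithm and Results}\label{sec:results}

\subsection{The reconstruction problem}
We write $Q_T=[-T,T]^{2d}$. The mesh $s$ is always rational.

\begin{definition}[The problem $\PR_d(s,\eps,\delta)$]
The input is $T\in\N$ and a table of non-negative rational numbers $\sigma_p$, $p\in s\Z^{2d}\cap Q_T$, which we extend by zero to $s\Z^{2d}$. It is promised that some $f\in L^2(\R^d)$ satisfies
$$
\|\spect f\|_\infty\le1,\qquad \|\sigma-\spect f\|_{\ell^\infty(s\Z^{2d})}\le\eps .
$$
The task is to output a finite linear combination $g$ of time-frequency shifts of the Gaussian with
$$
\big\||\G g|-\sqrt\sigma\big\|_{\ell^\infty(s\Z^{2d})}\le\delta .
$$
\end{definition}

A solution exists whenever $\delta>\sqrt\eps$, since $g$ may approximate $f$ in $L^2$. We call the problem \emph{NP-hard} if a polynomial-time algorithm that succeeds on all inputs satisfying the promise would imply $\mathrm P=\mathrm{NP}$. The form of the output is immaterial for our lower bounds, which use only that $\G g$ can be evaluated in polynomial time.

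It is convenient to identify $\R^{2d}$ with $\C^d$ and to work with
$$
V_f(z)=e^{-\pi ix\cdot y}\,\G f(x,-y),\qquad z=x+iy .
$$
Then $V_f(z)e^{\pi|z|^2/2}$ is the Bargmann transform of $f$, an entire function \cite[Section 3.4]{Gro}. In the algorithm and in all proofs we reflect the data in the frequency variable, so that $\sigma$ approximates $|V_f|^2$. Up to unimodular factors, the time-frequency shifts of the Gaussian correspond to
$$
K_w(z)=e^{\pi z\cdot\bar w-\frac\pi2|z|^2-\frac\pi2|w|^2},\qquad |K_w(z)|=e^{-\frac\pi2|z-w|^2}.
$$

\subsection{The reconstruction scheme}
Let $d=1$. With the absolute constant $C_0\ge1$ of Lemma \ref{lem:estimator}, put
\begin{equation}\label{eq:rho}
\rho=C_0\ln(1/s)\big(\sqrt\eps+e^{-\pi/(16s^2)}\big),\qquad N=\lceil s^{-2}\rceil .
\end{equation}

\begin{definition}[Estimator]
Let $\ell(t)=\frac{\sin(\pi t/s)}{\pi t/s}e^{-s^2t^2}$. For $z,w\in\C$ set
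$$
\E(z,w)=K_w(z)\sum_p\sigma_p\,\ell\Big(\frac{z+\bar w}2-p_1\Big)\,\ell\Big(\frac{z-\bar w}{2i}-p_2\Big),
$$
where the sum runs over the $p\in s\Z^2$ with $|p-\frac{z+w}2|_\infty\le s^{-2}$.
\end{definition}

We triangulate the plane by adding one diagonal to each cell of $s\Z^2$, and call two lattice points neighbours if they span an edge. The distance from $t\in\R$ to $\Z$ is denoted by $\|t\|_\T$.

\medskip
\noindent\textbf{Algorithm 1.} The input is $(\sigma_p)_{p\in s\Z^2\cap Q_T}$. Let $\Lambda=s\Z^2\cap Q_{T-2s^{-2}}$.

\smallskip
\noindent\underline{Step 1:} For each $p\in\Lambda$ choose $w_p$ among the $N$ points $p+4se^{2\pi ij/N}$ so that $m_p:=|\E(w_p,w_p)|^{1/2}$ is largest. Call $p$ \emph{active} if $m_p\ge4\rho$.

\smallskip
\noindent\underline{Step 2:} For active neighbours $p,q$ put
$$
c_{pq}=\frac1{2\pi}\arg\E(w_q,w_p),\qquad \eta_{pq}=\frac{\rho^2}{m_pm_q}.
$$
Use Proposition \ref{prop:sync} to compute numbers $\theta_p$ with $\|\theta_q-\theta_p-c_{pq}\|_\T\le6\eta_{pq}$.

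\smallskip
\noindent\underline{Step 3:} Put $y_p=e^{2\pi i\theta_p}\E(p,w_p)/m_p$ and output the signal $g$ with
$$
V_g=s^2\sum_{p\text{ active}}y_pK_p .
$$

The guarantee is local, so $f$ need not be small outside the sampled square.

\begin{theorem}\label{thm:alg}
There are absolute constants $C,s_0>0$ such that the following holds for $s\le s_0$ and $0\le\eps\le1$. Let $f\in L^2(\R)$ satisfy $\|\spect f\|_\infty\le1$ and $|\sigma_p-\spect f(p)|\le\eps$ for $p\in s\Z^2\cap Q_T$. Then Algorithm 1 runs in time polynomial in $T$, $1/s$ and the bit length of the input, and
\begin{equation}\label{eq:algmod}
\big||\G g|-|\G f|\big|\le C\rho/s\qquad\text{on }Q_{T-4s^{-2}} .
\end{equation}
Moreover, there is a Lipschitz function $u$ with $|u|\le1$ such that, almost everywhere on the same square,
\begin{equation}\label{eq:algphase}
|\G g-u\,\G f|\le C\rho/s,\qquad \spect f\cdot|\nabla u|\le C\rho^2/s .
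\end{equation}
Finally, $\PR_1(s,\eps,C\rho/s)$ can be solved in polynomial time.
\end{theorem}

\begin{remark}[The role of connectivity]
Along a curve on which $\spect f\ge m>0$, the factor $u$ changes by at most $C\rho^2/(sm)$ per unit length. Thus \eqref{eq:algphase} gives recovery up to one phase on each well-connected region. Connectivity is needed to interpret the output, but not to compute it.
\end{remark}

\subsection{The threshold}
The term $e^{-\pi/(16s^2)}$ in \eqref{eq:rho} comes from aliasing in a linear estimator. Our main result says that no efficient method can remove it.

\begin{theorem}\label{thm:hard}
For every $A>\pi/8$ there are $c_A,s_A>0$ such that, for every fixed $s\le s_A$, the problem
$$
\PR_1\big(s,\;e^{-A/s^2},\;c_Ae^{-\pi/(16s^2)}\big)
$$
is NP-hard.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $A>0$, $0<\gamma<\frac12$ and
$$
\gamma_*=\min\Big\{\frac12,\ \frac{\pi}{16A}\Big\}.
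$$
Let $s$ be small enough in terms of $A$ and $\gamma$, and put $\eps=e^{-A/s^2}$. Then $\PR_1(s,\eps,\eps^\gamma)$ always has a solution. It can be solved in polynomial time if $\gamma<\gamma_*$, and it is NP-hard if $\gamma>\gamma_*$.
\end{corollary}

\begin{proof}
Solutions exist because $\eps^\gamma>\sqrt\eps$. As $s\to0$ we have $C\rho/s=\eps^{\gamma_*+o(1)}$, so Theorem \ref{thm:alg} covers $\gamma<\gamma_*$. If $\gamma_*<\gamma<\frac12$, then $A>\pi/8$ and $\eps^\gamma=o(e^{-\pi/(16s^2)})$, so Theorem \ref{thm:hard} applies.
\end{proof}

\begin{remark}[On the range of $\gamma$]
For $\gamma>\frac12$ solutions need not exist. Take $f=0$ and let $\sigma$ be about $\eps$ at one point and zero elsewhere. For small $s$, a fit would contradict Lemma \ref{lem:basic} i). So $A=\pi/8$ is exactly the point where the computable exponent starts to fall behind the attainable one. The last condition in \eqref{eq:JR} corresponds to $A\le0.09$ in the limit $s\to0$.
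\end{remark}

\subsection{Signals of several variables}

\begin{theorem}\label{thm:images}
For every $d\ge2$ there is $\delta_d>0$ such that $\PR_d(s,\eps,\delta_d)$ is NP-hard for all fixed $s\le\delta_d$ and $\eps>0$. It remains NP-hard if the data improve with the size of the input according to $s=1/T$ and $\eps=T^{-c/\ln\ln T}$, for a suitable constant $c>0$.
\end{theorem}

In particular, Theorem \ref{thm:alg} has no analogue for images unless $\mathrm P=\mathrm{NP}$.

\section{Terminology and Prerequisites}\label{sec:prelim}

\subsection{General notation}
The letters $C,c$ denote positive constants that depend at most on $d$, and $s$ is assumed to lie below a small constant of this kind. Let $\F$ be the space of bounded functions $F(z)e^{-\pi|z|^2/2}$ with $F$ entire on $\C^d$. It contains every $V_f$, and each of its square integrable elements is of this form. For $V\in\F$ and $w\in\C^d$, the quotient $V/K_w$ is entire and has modulus $|V(z)|e^{\pi|z-w|^2/2}$.

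\subsection{Time frequency analysis}

\begin{lemma}\label{lem:basic}
Let $U,V\in\F$.
\begin{itemize}
\item[i)] The function $|V|$ is Lipschitz with constant $C\|V\|_\infty$. Consequently $\|V\|_\infty\le2\|V\|_{\ell^\infty(s\Z^{2d})}$.
\item[ii)] There is $\beta>0$, depending only on $d$, with the following property. If $\|U\|_\infty,\|V\|_\infty\le4$ and $\||U|-|V|\|_\infty\le\beta$, then
$$
|U(z)\overline{U(w)}-V(z)\overline{V(w)}|\le\tfrac1{100}\qquad\text{for }|z-w|\le2 .
$$
\end{itemize}
\end{lemma}

\begin{proof}
For i), apply Cauchy's estimate to $V/K_w$ on the unit ball around $w$. If ii) failed, Montel's theorem applied to $(U/K_w)(w+\cdot)$ and $(V/K_w)(w+\cdot)$ would give two entire functions of equal modulus that are not unimodular multiples of each other. This is impossible.
\end{proof}

From here until Section \ref{sec:proofimages} we take $d=1$. For bounded $\psi$ let $P\psi=\int_\C\psi(w)K_w\,dw$. Then $P\psi\in\F$ and $\|P\psi\|_\infty\le2\|\psi\|_\infty$. The first part of the next lemma is a weighted Cauchy--Pompeiu formula, as in \cite{BA}.

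\begin{lemma}\label{lem:projection}
Let $V\in\F$ and $z\in\C$.
\begin{itemize}
\item[i)] If $u$ is Lipschitz and compactly supported, then
$$
|uV-P(uV)|(z)\le C\int_\C|V(w)||\nabla u(w)|\frac{e^{-\pi|z-w|^2/2}}{|z-w|}\,dw .
$$
\item[ii)] We have $\big|V(z)-s^2\sum_{p\in s\Z^2}V(p)K_p(z)\big|\le Ce^{-\pi/(2s^2)}\|V\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $V=Fe^{-\pi|\cdot|^2/2}$. Apply the formula $h(z)=\frac1\pi\int\frac{\bar\partial h(w)}{z-w}\,dw$ to $h(w)=u(w)F(w)e^{\pi(z-w)\bar w}$. This gives
$$
u(z)V(z)=P(uV)(z)+\frac1\pi\int_\C\frac{V(w)\,\bar\partial u(w)\,K_w(z)}{z-w}\,dw,
$$
and hence i).

For ii), let $h(w)=V(w)K_w(z)$. The character with frequency $\xi\in\C$ is $e^{-\pi i(w\bar\xi+\bar w\xi)}$. The reproducing formula for the entire function $F(w)e^{-\pi iw\bar\xi}$ therefore gives
$$
\hat h(\xi)=e^{-\pi|z|^2/2}F(z-i\xi)e^{-\pi i(z-i\xi)\bar\xi}.
$$
So $\hat h(0)=V(z)$ and $|\hat h(\xi)|=|V(z-i\xi)|e^{-\pi|\xi|^2/2}$. Poisson summation finishes the proof.
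\end{proof}

\subsection{Determining relative phase changes}
We combine the entire extension of the spectrogram used in \cite{JR} with the Gaussian-damped sampling series of \cite{SS}.

\begin{lemma}\label{lem:estimator}
Let $V\in\F$ with $\|V\|_\infty\le1$, and let $|z-w|\le10s$. Suppose that $|\sigma_p-|V(p)|^2|\le\eps$ for all $p$ occurring in $\E(z,w)$. If the absolute constant $C_0$ in \eqref{eq:rho} is large enough, then
$$
|\E(z,w)-V(z)\overline{V(w)}|\le\rho^2 .
$$
\end{lemma}

\begin{proof}
Write $V=Fe^{-\pi|\cdot|^2/2}$. In the variables $\zeta_1=\frac{z+\bar w}2$ and $\zeta_2=\frac{z-\bar w}{2i}$, the function
$$
S(\zeta)=F(z)\overline{F(w)}e^{-\pi z\bar w}=V(z)\overline{V(w)}/K_w(z)
$$
is entire on $\C^2$ and equals $|V|^2$ on $\R^2$. The point $\Re\zeta$ is $\frac{z+w}2$, and $|\Im\zeta|=\frac12|z-w|$. Thus $|S(\zeta)|\le e^{2\pi|\Im\zeta|^2}$ on all of $\C^2$.

Let $H$ be entire on $\C$ with $|H(t)|\le Ce^{2\pi(\Im t)^2}$, and let $|\Im t|\le5s$. By the residue theorem,
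$$
H(t)-\sum_{p\in s\Z}H(p)\ell(t-p)=\frac{\sin(\pi t/s)}{2\pi i}\oint\frac{H(v)e^{-s^2(t-v)^2}}{(v-t)\sin(\pi v/s)}\,dv,
$$
where the contour is the boundary of the strip $|\Im v|<\frac1{4s}$. On the contour,
$$
|H(v)|\le Ce^{\pi/(8s^2)},\qquad|\sin(\pi v/s)|\ge ce^{\pi/(4s^2)},\qquad|v-t|\ge c/s .
$$
The modulus of the Gaussian factor has integral at most $C/s$. So the difference on the left is at most $Ce^{-\pi/(8s^2)}$.

With $r=|\Re t-p|$ we have $|\ell(t-p)|\le Ce^{-s^2r^2}/(1+r/s)$. Hence $\sum_p|\ell(t-p)|\le C\ln(1/s)$, and the terms with $r>s^{-2}$ contribute at most $C\ln(1/s)e^{-1/(2s^2)}$.

Now expand $S$ first in $\zeta_1$ and then in $\zeta_2$, drop the distant terms, and replace $S(p)$ by $\sigma_p$. Since $\frac12>\frac\pi8$, the total error is at most $C\ln^2(1/s)(\eps+e^{-\pi/(8s^2)})$. Multiplication by $K_w(z)$ does not increase it.
\end{proof}

\section{Synchronization on planar graphs}\label{sec:sync}

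The following statement takes the place of the matrix completion step in \cite{JR}.

\begin{proposition}\label{prop:sync}
Let a planar graph be given, with rational numbers $c_e$ and $\eta_e>0$ on its oriented edges $e=(p,q)$. Suppose that there are real numbers $\theta_p^*$ with $\|\theta^*_q-\theta^*_p-c_e\|_\T\le\eta_e$ for all $e$. Then one can compute, in polynomial time, numbers $\theta_p$ with $\|\theta_q-\theta_p-c_e\|_\T\le6\eta_e$ for all $e$.
\end{proposition}

Consider a multigraph with capacities $\eta_e>0$. For a vertex set $S$, let $\eta(S)$ be the total capacity of the edges between $S$ and its complement. For a flow $x$, let $\partial x(v)$ be the net outflow at $v$. For a function $b$ on the vertices, write $b(S)=\sum_{v\in S}b(v)$. Given a partition of the vertices into classes, we say that $S$ \emph{splits} a class if it contains some but not all of its elements.

The proof of the next lemma uses the splitting-off technique \cite{Mad}; a planar version appears in \cite{NE}. The lemma is in the spirit of theorems on modular orientations of highly connected graphs \cite{Tho}.

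\begin{lemma}\label{lem:flow}
Let the vertices of a planar multigraph with rational capacities be partitioned into classes. Assume that
\begin{equation}\label{eq:cut}
\eta(S)\ge\tfrac12\quad\text{whenever $S$ splits a class.}
\end{equation}
Let $b$ be a rational function on the vertices whose sum over every class is an integer. Then one can compute in polynomial time a flow $x$ with $\partial x\equiv b\pmod1$ and $|x_e|\le5\eta_e$.
\end{lemma}

\begin{proof}
We use induction on the number of vertices, the case of one vertex being trivial. Delete loops, and merge parallel edges by adding their capacities.

Suppose that some edge has $\eta_e\ge\frac1{10}$. Contract it, add the two values of $b$, and merge the classes of its endpoints. The hypotheses persist. A solution for the smaller graph extends to the original one: choose $x_e\in[-\frac12,\frac12]$ to satisfy the congruence at one endpoint, and the congruence at the other follows.

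Otherwise choose a vertex $v$ with at most five neighbours. Then $\eta(\{v\})<\frac12$, so $\{v\}$ is a class and $b(v)\in\Z$. If $v$ has at most one neighbour, we delete it. This preserves \eqref{eq:cut}, since the new capacity of a set $S$ is the old capacity of $S$ or of $S\cup\{v\}$.

If $v$ has several neighbours, let $t,t'$ be consecutive ones in the planar embedding. A \emph{split} of size $\alpha$ lowers the capacities of $vt$ and $vt'$ by $\alpha$ and adds an edge $tt'$ of capacity $\alpha$. Edges of capacity zero are removed. The graph stays planar, and a solution for the new graph gives one for the old graph by rerouting through $v$. For $S\not\ni v$, the split lowers $\eta(S)$ by $2\alpha$ if $t,t'\in S$, and leaves it unchanged otherwise.

Call $S\not\ni v$ \emph{tight} if it splits a class and $\eta(S)=\frac12$. A split of small positive size preserves \eqref{eq:cut} unless some tight set contains both $t$ and $t'$.

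We claim that two tight sets $S,S'$ containing a common neighbour $t$ of $v$ have a tight union. Counting edges gives
$$
1=\eta(S)+\eta(S')\ge\eta(S\setminus S')+\eta(S'\setminus S)+2\eta_{vt}.
$$
So one of the differences, say $S\setminus S'$, has capacity below $\frac12$ and is a union of classes. Then $S\cap S'$ splits every class that $S$ splits, and $S\cup S'$ splits every class that $S'$ splits. Since $\eta(S\cap S')+\eta(S\cup S')\le\eta(S)+\eta(S')=1$, the claim follows from \eqref{eq:cut}.

If no consecutive pair admitted a split, the claim would give a tight set $S$ containing all neighbours of $v$. Then $S\cup\{v\}$ would violate \eqref{eq:cut}. Hence some pair admits a split, and we perform the largest one that preserves \eqref{eq:cut}. Afterwards either an edge at $v$ has disappeared or the pair lies in a tight set. Tight sets remain tight, so after at most $5+\binom52$ splits we can delete $v$.

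The largest admissible size is found from minimum cuts between $\{t,t',a\}$ and $\{v,a'\}$, where $a,a'$ run through the pairs in a common class. There are linearly many splits in all, and each at most doubles the common denominator of the capacities. So the running time is polynomial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sync}]
We may assume that the graph is connected, and we fix an embedding. A function $x$ on its oriented edges is a flow in the dual multigraph, and $\partial x$ lists the sums of $x$ around the faces. Put $b=\partial c$. The face boundaries generate all cycles over $\Z$. Therefore $c-x$ is congruent modulo one to the increments of some $\theta$ if and only if $\partial x\equiv b$, and then $\theta$ is found by summing along a spanning tree. By hypothesis there is a flow $x^*$ with $\partial x^*\equiv b$ and $|x^*_e|\le\eta_e$. We have to compute one with $|x_e|\le6\eta_e$.

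Compute a Gomory--Hu tree of the dual \cite{GH}. This is a tree on the same vertices such that removing any tree edge leaves the two sides of a minimum cut between its endpoints. Delete the tree edges whose cuts have capacity below $\frac12$, and take the remaining components as classes. A set that splits a class separates the endpoints of a remaining tree edge, so \eqref{eq:cut} holds.

Let $S$ be either side of a deleted tree edge. Then $|\partial x^*(S)|<\frac12$, so $\partial x^*(S)$ is the representative of $b(S)$ in $(-\frac12,\frac12)$ and is known to us. By linear programming we find $x^0$ with $|x^0_e|\le\eta_e$ and $\partial x^0(S)=\partial x^*(S)$ for all these $S$.

The complement of a class is a disjoint union of such sets, and $b-\partial x^0$ has total sum zero. So $b-\partial x^0$ has an integer sum over each class. Lemma \ref{lem:flow} gives $x^1$ with $\partial x^1\equiv b-\partial x^0$ and $|x^1_e|\le5\eta_e$. Take $x=x^0+x^1$.
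\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{sec:proofalg}

Write $V=V_f$. Every value of $\E$ used by the algorithm satisfies the hypotheses of Lemma \ref{lem:estimator}. We proceed in four steps.

\smallskip
\emph{a) The number $m_p$ controls $V$ near $p$.} We claim that
\begin{equation}\label{eq:anchor}
|V(z)|\le C(m_p+\rho),\qquad p\in\Lambda,\quad|z-p|\le2s .
\end{equation}
Write $(V/K_p)(p+t)=\sum_ka_kt^k$. Cauchy's estimate gives $|a_k|\le e^{\pi/2}$. At the $N$ points examined in Step 1, the sum is at most $C(m_p+\rho)$ in modulus. A discrete Fourier transform over these points yields
$$
|a_k|(4s)^k\le C(m_p+\rho)+C(4s)^N
$$
for $k<N$, and this is trivially true for $k\ge N$. Since $(4s)^N\le\rho$, summing with weights $2^{-k}$ proves \eqref{eq:anchor}.

\smallskip
\emph{b) Step 2 succeeds.} For active $p$ we have $\big||V(w_p)|^2-m_p^2\big|\le\rho^2\le m_p^2/16$. Put $\theta_p^*=\frac1{2\pi}\arg V(w_p)$. For active neighbours,
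$$
\|\theta_q^*-\theta_p^*-c_{pq}\|_\T\le\frac1{2\pi}\arcsin\frac{16\rho^2}{15m_pm_q}\le\frac{\eta_{pq}}2 .
$$
So Proposition \ref{prop:sync} applies. Put $u_p=e^{2\pi i(\theta_p-\theta_p^*)}$ for active $p$, and $u_p=y_p=0$ at all other lattice points. For active neighbours,
\begin{equation}\label{eq:udiff}
|u_p-u_q|\le C\rho^2/(m_pm_q).
\end{equation}
For active $p$ we have $y_p=u_pV(p)|V(w_p)|/m_p+O(\rho^2/m_p)$. With \eqref{eq:anchor} this gives
\begin{equation}\label{eq:yp}
|y_p-u_pV(p)|\le C\rho,\qquad p\in s\Z^2 .
\end{equation}

\smallskip
\emph{c) Gluing.} Let $u$ be the piecewise affine interpolant of $(u_p)$ on the triangulation. Then $|u|\le1$ and $|\nabla u|\le C/s$. A triangle meeting $Q':=Q_{T-3s^{-2}}$ has its vertices in $\Lambda$. If one of them is inactive, then $|V|\le C\rho$ on the triangle by \eqref{eq:anchor}. If all are active, then $|V|^2\le Cm_pm_q$ there for any two vertices $p,q$, and \eqref{eq:udiff} applies. In both cases
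\begin{equation}\label{eq:grad}
|V|^2|\nabla u|\le C\rho^2/s,\qquad|V||\nabla u|\le C\rho/s,\qquad|V|(1-|u|)\le C\rho .
\end{equation}
Here the second bound follows from the first and $|\nabla u|\le C/s$.

Let $\tau(z)=\sup_{w\notin Q'}|V(w)|e^{-|z-w|}$. The last two bounds in \eqref{eq:grad} hold on all of $\C$ with $\rho+\tau$ in place of $\rho$. Also $\tau(w)\le\tau(z)e^{|z-w|}$. So Lemma \ref{lem:projection} i) shows that $U=P(uV)$ satisfies
$$
|U-uV|\le C(\rho+\tau)/s .
$$
By \eqref{eq:yp}, $|y_p-U(p)|\le C(\rho+\tau(p))/s$. Lemma \ref{lem:projection} ii), applied to $U$, now gives $|V_g-U|\le C(\rho+\tau)/s$. Altogether,
\begin{equation}\label{eq:final}
|V_g-uV|+\big||V_g|-|V|\big|\le C(\rho+\tau)/s\qquad\text{on }\C .
\end{equation}
On $Q_{T-4s^{-2}}$ we have $\tau\le e^{-1/s^2}\le\rho$. This proves \eqref{eq:algmod} and \eqref{eq:algphase}.

\smallskip
\emph{d) The problem $\PR_1$ and the running time.} Given an input satisfying the promise, pad it with zeros to the square $Q_{T+5N}$ and run the algorithm. For $w$ outside the new square $Q'$ we have $\E(w,w)=0$, hence $|V(w)|\le\rho$ by Lemma \ref{lem:estimator}. So $\tau\le\rho$ everywhere. Since $\big||V|-\sqrt\sigma\big|\le\sqrt\eps$ on the lattice, \eqref{eq:final} shows that $g$ is a solution.

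Apart from Proposition \ref{prop:sync}, the algorithm evaluates polynomially many elementary functions. As $\rho\ge e^{-1/s^2}$, it suffices to keep $O(s^{-2})$ digits after the point. The rounding errors are absorbed by enlarging $C_0$ and by the factor $\frac12$ to spare in b). \qed

\section{Proof of Theorem \ref{thm:hard}}\label{sec:proofhard}

\subsection{A colouring problem}
The \emph{wall} of size $n$ is the graph on $\{0,\dots,n\}^2$ with all horizontal unit edges, and with a vertical edge from $(i,j)$ to $(i,j+1)$ whenever $i+j$ is even. Its bounded faces, the \emph{bricks}, have four horizontal and two vertical edges.

An instance of the \emph{wall problem} labels each horizontal edge as equal or unequal, and each vertical edge $e$ with some $\tau_e\in\Z/3\Z$. A solution is a colouring $\chi$ of the vertices by $\Z/3\Z$ whose increment $d\chi$ is $0$ on equal edges, $\pm1$ on unequal edges, and $\tau_e$ on vertical edges traversed upwards. Equivalently, we ask for admissible increments that sum to zero around every brick.

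\begin{lemma}\label{lem:wall}
It is NP-hard to decide whether an instance of the wall problem has a solution.
\end{lemma}

\begin{proof}
Moore and Robson \cite{MR} proved that the following problem is NP-complete. We are given a formula without negations, with three variables per clause, three occurrences per variable, and a planar incidence graph. We ask for an assignment that makes exactly one variable in each clause true. Like their reduction to tilings, ours rests on a conservation law modulo three.

Call two bricks adjacent if they share a horizontal edge. This adjacency graph is part of a square grid, rotated by $45^\circ$. For $n$ polynomial in the size of the formula, we can draw the incidence graph in it, in polynomial time, with vertices as bricks and edges as internally disjoint paths \cite{Val}. Label a horizontal edge unequal exactly when one of the paths crosses it. In each row choose the $\tau_e$ from left to right, so that the two vertical edges contribute $-1$ to the counterclockwise sum around a clause brick and $0$ around every other brick.

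Regard the counterclockwise increment on a horizontal edge of a brick as a flow out of that brick. The constraints say that the net outflow is $1$ at clause bricks and $0$ elsewhere. So each path carries a constant flow $\pm1$, directed from its variable to its clause. The three flows at a variable sum to $0$ modulo $3$, which means that they are equal. The three flows at a clause sum to $-1$ modulo $3$, which means that exactly one is $+1$. Solutions therefore correspond to the desired assignments.
\end{proof}

\subsection{Squeezed Gaussians and the data}
Recall that $N=\lceil s^{-2}\rceil$, and put
$$
E=(2N-1)s,\qquad D=N/E,\qquad\kappa=1-1/N,\qquad z_{k,l}=kD+ilE .
$$
Then $1+\kappa=1/(sD)$. As $s\to0$ we have $sD\to\frac12$ and $sE\to2$. With $a(x)=e^{-\pi x^2/(2sD)}$ and $b(y)=e^{-\pi y^2/(2N)}$, define
$$
\Phi_{k,l}(z)=(-1)^{kl}\,e^{\pi i(ky/s-lx/D-\kappa xy)}\,a(x-kD)\,b(y-lE),\qquad k,l\in\Z .
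$$
We have $\Phi_{0,0}=e^{-\pi\kappa z^2/2}e^{-\pi|z|^2/2}$, and $\Phi_{k,l}/\Phi_{0,0}$ is a constant multiple of $e^{\pi(k/s-il/D)z}$. So $\Phi_{k,l}\in\F\cap L^2$. Three properties follow from the definition.
\begin{itemize}
\item[(P1)] The product $\Phi_{k,l}\overline{\Phi_{k',l}}$ is real on $s\Z^2$.
\item[(P2)] On the line $x=kD$, the argument of $\Phi_{k,l}$ does not depend on $l$.
\item[(P3)] We have $\Phi_{k+1,l}/\Phi_{k,l}=\exp\big(\frac\pi s(z-z_{k,l}-D/2)\big)$.
\end{itemize}
Let $a_*(x)=\max_ka(x-kD)$. The function $\ln a_*$ is Lipschitz with constant $\pi/(2s)$, and the minimum of $a_*$ is
\begin{equation}\label{eq:mu}
\mu:=a(D/2)=e^{-\pi D/(8s)}\asymp e^{-\pi/(16s^2)},
\end{equation}
because $D/s=1/(2s^2)+O(1)$. We consider finite sums
\begin{equation}\label{eq:model}
V=\tfrac12\sum_{k,l}c_{k,l}\Phi_{k,l},\qquad|c_{k,l}|\le1 .
\end{equation}
They satisfy $|V(z)|\le Ca_*(x)$. They also satisfy $\|V\|_\infty\le1$ for small $s$, since $\sum_ka(x-kD)\le1+o(1)$ and $\sum_lb(y-lE)\le1+\sqrt{2N}/E<1.8$.

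Let $W\ge3$ be odd and put $W'=(2N-1)W$. Draw the wall with the vertex $(i,j)$ at $(iW,jW')$. Given a colouring $\chi$, put $c_{k,l}=e^{2\pi i\chi(v)/3}$ if the integer point $(k,l)$ lies on an edge of the drawing and $v$ is the nearer endpoint of that edge. Put $c_{k,l}=0$ off the drawing. We denote the resulting sum \eqref{eq:model} by $V_\chi$.

\begin{lemma}\label{lem:data}
For every $A>0$ there is an odd $W\ge3$ such that the following holds for each small fixed $s$. From any instance of the wall problem one can compute, in polynomial time, an input $(T,\sigma)$ such that
$$
\big\|\sigma-|V_\chi|^2\big\|_{\ell^\infty(s\Z^2)}\le e^{-A/s^2}
$$
for every solution $\chi$ of the instance.
\end{lemma}

\begin{proof}
Expand $|V_\chi|^2=\frac14\sum c_\alpha\overline{c_\beta}\,\Phi_\alpha\overline{\Phi_\beta}$ over pairs $\alpha=(k,l)$, $\beta=(k',l')$ on the drawing. Call a pair near if $|k-k'|<W/2$ and $|l-l'|<W'/2$. For any other pair and any $z$, one of the two centres has horizontal distance at least $WD/4$ or vertical distance at least $W'E/4$ from $z$. So the other pairs contribute at most $Ce^{-cW^2/s^2}$ in total. Choose $W$ to make this at most $\frac12e^{-A/s^2}$.

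The points of a near pair either belong to the same vertex or lie on a common edge. In the first case $c_\alpha\overline{c_\beta}=1$. On a vertical edge, $c_\alpha\overline{c_\beta}$ is determined by $\tau_e$. On a horizontal edge, (P1) shows that at lattice points the terms $(\alpha,\beta)$ and $(\beta,\alpha)$ together depend only on $\Re(c_\alpha\overline{c_\beta})$. This number is $1$ or $-\frac12$ and is determined by the label.

Thus the sum over near pairs can be computed on $s\Z^2$ from the instance alone. Let $\sigma$ be a sufficiently accurate rational approximation of its positive part. Take $T=O(n)$ so large that $|V_\chi|^2\le e^{-A/s^2}$ outside $Q_T$ for every colouring.
\end{proof}

\subsection{Rigidity of a link}
Fix a row $l$ and group \eqref{eq:model} by columns:
$$
V=\tfrac12\sum_k\gamma_k\Phi_{k,l},\qquad\gamma_k=\sum_jc_{k,l+j}\frac{\Phi_{k,l+j}}{\Phi_{k,l}} .
$$
The functions $\gamma_k$ are entire. Since $\pi E^2/(2N)\to2\pi$, for small $s$ we have $|\Phi_{k,l+j}/\Phi_{k,l}|\le e^{-6j^2+\pi|j|/2}$ in the strip $|y-lE|\le D/2$. Hence
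\begin{equation}\label{eq:gamma}
|\gamma_k-c_{k,l}|\le\tfrac1{40}\qquad\text{for }|y-lE|\le D/2 .
\end{equation}

The next statement is the core of the proof. It says that any signal fitting the samples either keeps the phase difference of two adjacent Gaussians or reverses its sign.

\begin{proposition}\label{prop:rigid}
Let $s\to0$ along a sequence. For each $s$, let $V$ be as in \eqref{eq:model}, let $(k,l)$ satisfy $|c_{k,l}|=|c_{k+1,l}|=1$, and let $U\in\F$. Assume that
$$
\big\||U|-|V|\big\|_{\ell^\infty(s\Z^2)}=o(\mu).
$$
Put $R=U/V$, $z_*=z_{k,l}+D/2$ and $\omega=\arg(\gamma_{k+1}(z_*)/\gamma_k(z_*))$. Then
$$
\dist\Big(\frac{R(z_{k+1,l})}{R(z_{k,l})},\ \{1,e^{-2i\omega}\}\Big)\longrightarrow0 .
$$
\end{proposition}

\begin{proof}
It suffices to find, in any given subsequence, a further subsequence along which the conclusion holds. We pass to subsequences without comment.

\smallskip
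\emph{a) The number $B=\sup_z|U(z)|/a_*(x)$ stays bounded.} It is finite because $a_*\ge\mu$. Suppose that $B\to\infty$. Pick $z_0=x_0+iy_0$ with $|U(z_0)|\ge Ba_*(x_0)/2$, and consider the entire function
$$
H(\zeta)=\frac{(U/K_{z_0})(z_0+s\zeta)}{Ba_*(x_0)} .
$$
Then $|H(0)|\ge\frac12$ and $|H(\zeta)|\le e^{\pi|\zeta|/2+\pi s^2|\zeta|^2/2}$. On $s\Z^2$ we have $|U|\le Ca_*$, so on a translate of $\Z^2$ the bound for $H$ improves by the factor $C/B$. In the limit we obtain a nonzero entire function of exponential type that vanishes on a translate of $\Z^2$. This contradicts Jensen's formula. From now on, constants may depend on the bound for $B$.

\smallskip
\emph{b) Away from the midpoint $z_*$, the quotient $R$ is almost constant.} Consider the rectangle $|x-kD|\le D/2-s$, $|y-lE|\le D/2$. There, (P3) gives $\sum_{k'\ne k}|\Phi_{k',l}/\Phi_{k,l}|\le e^{-\pi}+o(1)$. With \eqref{eq:gamma} we get
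$$
|V|\ge\tfrac14|\Phi_{k,l}|\ge ca_*(x).
$$
By a), $R$ is holomorphic and bounded by $C$ in the rectangle.

Let $z=x+ilE$, and suppose that $r:=D/2-|x-kD|$ is at least $4s$. The disc of radius $3r/4$ around $z$ lies in the rectangle, so $|R'|\le C/r$ on the disc of radius $r/2$. At lattice points $p$ of the smaller disc,
$$
\big||R(p)|-1\big|\le C\mu/a_*(p_1)\le Ce^{-\pi r/(8s)}\le Cs/r .
$$
Therefore $\big||R|-1\big|\le Cs/r$ on the whole disc of radius $r/4$. Once $r/s$ exceeds a constant, $\ln|R|$ is harmonic and of size $O(s/r)$ on that disc. The gradient estimate for harmonic functions gives $|R'(z)/R(z)|\le Cs/r^2$. The same argument applies in column $k+1$.

Let $z_1$ be a lattice point nearest to $z_*$. It lies on the line $y=lE$, since $E\in s\Z$. Integrating along this line, we obtain for each large fixed $t$ and small $s$
\begin{equation}\label{eq:sides}
\frac{R(z_{k,l})}{R(z_1-ts)}=1+O(1/t),\qquad\frac{R(z_{k+1,l})}{R(z_1+ts)}=1+O(1/t).
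\end{equation}

\smallskip
\emph{c) The limit at the midpoint.} Put
$$
G_s(\zeta)=\frac{2V}{\Phi_{k,l}}(z_1+s\zeta),\qquad H_s(\zeta)=\frac{2U}{\Phi_{k,l}}(z_1+s\zeta).
$$
By (P3), $(\Phi_{k+1,l}/\Phi_{k,l})(z_1+s\zeta)$ is $e^{\pi\zeta}$ times a constant in $[e^{-\pi/2},e^{\pi/2}]$. The columns other than $k$ and $k+1$ contribute $o(1)$ on compact sets. The functions $\gamma_k,\gamma_{k+1}$ are bounded in a strip of width $D\gg s$, so they tend to constants in the variable $\zeta$. Hence
$$
G_s\to G=\alpha+\beta e^{\pi\zeta},\qquad\alpha\beta\ne0,\qquad\arg(\beta/\alpha)=\lim\omega .
$$
By a) and Montel's theorem, $H_s$ tends to an entire function $H$ with
\begin{equation}\label{eq:growth}
|H(\zeta)|\le C(1+e^{\pi\Re\zeta}).
\end{equation}
On each compact set, $|\Phi_{k,l}(z_1+s\zeta)|\asymp\mu$. The hypothesis therefore gives $|H|=|G|$ on $\Z+i\Z$.

For $m\in\Z$, the entire function
$$
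H(\zeta+im)\overline{H(\bar\zeta+im)}-G(\zeta+im)\overline{G(\bar\zeta+im)}
$$
is bounded in the left half-plane and vanishes at the negative integers. These zeros violate the Blaschke condition, so the function is identically zero. The cases $m=0$ and $m=1$ show that the meromorphic function $H/G$ is unimodular on $\R$ and on $\R+i$. By reflection in both lines it has period $2i$, and so does $H$. Thus $H$ is a Laurent series in $e^{\pi\zeta}$, and \eqref{eq:growth} forces $H=\alpha'+\beta'e^{\pi\zeta}$.

The equality $|H|=|G|$ on $\R$ now says that $|\alpha'|=|\alpha|$, $|\beta'|=|\beta|$ and $\arg(\beta'/\alpha')=\pm\arg(\beta/\alpha)$. In \eqref{eq:sides} let first $s\to0$ and then $t\to\infty$. We find that
$$
\frac{R(z_{k+1,l})}{R(z_{k,l})}\longrightarrow\frac{\beta'/\alpha'}{\beta/\alpha}\in\big\{1,e^{-2i\arg(\beta/\alpha)}\big\}. \qedhere
$$
\end{proof}

\subsection{Decoding}
For a vertex $v=(i,j)$ of the wall, write $z_v=z_{iW,jW'}$ and $\Phi_v=\Phi_{iW,jW'}$.

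\begin{lemma}\label{lem:decode}
For every odd $W\ge3$ there are $\beta_W,s_W>0$ with the following property. Let $s\le s_W$, let $\chi$ be any colouring of any wall, and let $U\in\F$ satisfy $\||U|-|V_\chi|\|_{\ell^\infty(s\Z^2)}\le\beta_W\mu$. Then $|U(z_v)|\ge\frac13$ for all $v$. Moreover, modulo $2\pi$, the increment of
$$
\psi(v)=\arg(U/\Phi_v)(z_v)
$$
is within $\frac14$ of $\frac{2\pi}3d\chi$ on each vertical edge, and within $\frac14$ of one of $\pm\frac{2\pi}3d\chi$ on each horizontal edge.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of counterexamples with $s\to0$ and sample error $o(\mu)$. Write $V=V_\chi$, $R=U/V$ and $\vartheta=\arcsin\frac1{40}$. By \eqref{eq:gamma},
\begin{equation}\label{eq:centre}
\big|(2V/\Phi_v)(z_v)-e^{2\pi i\chi(v)/3}\big|\le\tfrac1{40}+o(1).
\end{equation}
Lemma \ref{lem:basic} i) gives $\|U\|_\infty\le4$ and $\||U|-|V|\|_\infty=o(1)$, so $|U(z_v)|\ge\frac13$ for small $s$. By \eqref{eq:centre}, $\psi(v)$ differs from $\frac{2\pi}3\chi(v)+\arg R(z_v)$ by at most $\vartheta+o(1)$.

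A horizontal edge consists of $W$ links, and we apply Proposition \ref{prop:rigid} to each. In its interior columns all other nonzero coefficients are at least $W'$ rows away, so $\gamma_k=c_{k,l}+o(1)$ there. Hence $\omega=\frac{2\pi}3d\chi+o(1)$ for the middle link, $|\omega|\le\vartheta+o(1)$ for the two end links, and $\omega=o(1)$ for the others. The increment of $\psi$ is therefore within $6\vartheta+o(1)<\frac14$ of one of $\pm\frac{2\pi}3d\chi$.

Now consider the segment from $z_v$ to $z_{v'}$ for a vertical edge. On it, the Gaussians that do not belong to the edge contribute $o(1)$. Those that do have a common argument by (P2), and their coefficients take at most two values, both cube roots of unity. For $t,t'\ge0$ we have $|t+t'e^{2\pi i/3}|\ge\frac12(t+t')$. It follows that $|V|\ge\frac14b(E/2)-o(1)\ge c$ on the segment.

Apply Lemma \ref{lem:estimator} to $U/4$ and to $V/4$, with the common data $|V|^2/16$ and $\eps=\mu$. For points $z,w$ of the segment with $|z-w|\le s$ we obtain
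$$
R(z)\overline{R(w)}=1+O\big(\mu\ln^2(1/s)\big).
$$
The segment is covered by $W(2N-1)^2$ such steps. So $\arg R$ changes by $o(1)$ along it, and the increment of $\psi$ is within $2\vartheta+o(1)$ of $\frac{2\pi}3d\chi$. In all cases we have reached a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Given $A>\pi/8$, choose $W$ by Lemma \ref{lem:data}. By \eqref{eq:mu} there are $c_A>0$ and $s_A\le s_W$ such that
$$
c_Ae^{-\pi/(16s^2)}+e^{-A/(2s^2)}\le\beta_W\mu\qquad\text{for }s\le s_A .
$$
Suppose that a polynomial-time algorithm exists for one such $s$. Given an instance of the wall problem, run the algorithm on the data of Lemma \ref{lem:data} and stop it when its time bound is reached.

If the instance has a solution $\chi$, the data satisfy the promise. Then Lemma \ref{lem:decode} applies to $U=V_g$. Compute $\psi$ to within $\frac1{100}$, and round each increment to the nearest multiple of $\frac{2\pi}3$. This gives increments in $\Z/3\Z$ that respect all labels. Around a brick the rounding errors add up to at most $6\cdot0.27<\frac{2\pi}3$, so the rounded increments sum to zero. We have found a solution of the instance.

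Solutions can be verified, so this procedure decides the wall problem in polynomial time. By Lemma \ref{lem:wall}, $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Proof of Theorem \ref{thm:images}}\label{sec:proofimages}

\subsection{Bounded integer solutions}
We use Dinur's theorem on the closest vector problem in the maximum norm \cite{Din}. There is $c_1>0$ for which the following is NP-hard. Given an integer matrix $B$ with $m$ independent columns, an integer vector $b$ and $r\in\N$, of total bit length $L$, distinguish
$$
\dist_\infty(b,B\Z^m)\le r\qquad\text{from}\qquad\dist_\infty(b,B\Z^m)>L^{c_1/\ln\ln L}\,r .
$$
The factor is usually stated in terms of the dimension, which in her reduction is polynomially related to $L$.

A \emph{sparse system} of size $n$ has $n$ unknowns and at most $n$ equations
\begin{equation}\label{eq:system}
\sum_{j\in J_i}t_j=h_i .
\end{equation}
Here $J_i$ is a list of at most six indices, possibly with repetitions, and $h_i\in\{0,\dots,6\}$.

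\begin{lemma}\label{lem:sparse}
There is $c_2>0$ for which the following is NP-hard. Given a sparse system that is promised to have a solution in $\{0,1\}^n$, find an integer solution with $\|t\|_\infty\le n^{c_2/\ln\ln n}$.
\end{lemma}

\begin{proof}
Consider the equation $B(z^+-z^-)-b=e^+-e^-$, and take the binary digits of $z^\pm$ and $e^\pm$ as unknowns. Use $\lfloor\log_2r\rfloor+1$ digits for each entry of $e^\pm$. By Cramer's rule, polynomially many digits suffice for $z^\pm$. Expand the entries of $B$ in binary and move negative terms to the other side. Each row then states that two sums of non-negative binary numbers are equal.

Compute both sums by ordinary addition with carries. Each step is an equation $t_1+t_2+t_3=t_4+2t_5$ with new unknowns $t_4,t_5$. Keep all final carries as digits, and equate the digits of the two results. Constant digits are fixed by equations $t=0$ or $t=1$. After introducing for each unknown a complement $t'$ with $t+t'=1$, all equations have the form \eqref{eq:system}. We pad with unused unknowns, and obtain a sparse system of size $L\le n\le L^C$.

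If the distance is at most $r$, there is a solution in $\{0,1\}^n$. Conversely, each original row is a linear combination of the new equations. So any integer solution gives a lattice vector within $4r\|t\|_\infty$ of $b$. For small $c_2$ and large $L$, this distinguishes the two cases.
\end{proof}

\subsection{A complex of tubes}
Let $X$ be a subcomplex of the unit cubical grid in $\R^4$. A \emph{cocycle} on $X$ is an antisymmetric real function on its oriented edges whose sum around every square of $X$ is zero. Its \emph{period} on a closed path is its sum along that path. Linear equations have been encoded by tubes and punctured spheres in \cite{DKPZ}. We need a version that embeds in the grid.

\begin{lemma}\label{lem:complex}
From a sparse system one can compute in polynomial time a complex $X\subset[0,Cn]^4$, closed paths $\Gamma_1,\dots,\Gamma_n$ in $X$ of length four, and an integer matrix $x\mapsto\omega_x$ from $\R^n$ to edge functions, with the following properties.
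\begin{itemize}
\item[i)] The periods $x_j$ of any cocycle on the paths $\Gamma_j$ satisfy $\sum_{j\in J_i}x_j=0$ for all $i$.
\item[ii)] If $x$ satisfies these equations, then $\omega_x$ is a cocycle with periods $x_j$, and $\|\omega_x\|_\infty\le C\|x\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
View $\R^4$ as the product of a base plane and a fibre plane. In the fibre take the rectangle $\Pi=[0,5]\times[0,3]$ and the squares $H_1=[1,2]\times[1,2]$ and $H_2=[3,4]\times[1,2]$.

In the base, represent the unknown $j\in\{1,\dots,n\}$ by a comb. It has the spine $\{0\}\times[12j,12j+10]$ and the six teeth $[0,n]\times\{12j+2\nu\}$, $0\le\nu\le5$. Represent the equation $i\in\{1,\dots,n\}$ by the segment $I_i=\{i\}\times[0,12n+12]$. If the entry of $J_i$ in position $\nu$ is $j$, mark the point where $I_i$ meets tooth $\nu$ of comb $j$. The complex $X$ is the union of the following products:
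\begin{itemize}
\item[--] each comb times $\partial H_1$;
\item[--] each unit edge of $I_i$ times $\partial\Pi$ if its lower end is marked, and times $\partial H_2$ otherwise;
\item[--] each marked point times $\Pi\setminus(H_1^\circ\cup H_2^\circ)$;
\item[--] each point one unit above a marked point times $\Pi\setminus H_2^\circ$;
\item[--] both endpoints of each $I_i$ times $H_2$.
\end{itemize}
Let $\Gamma_j$ be $\partial H_1$ over a vertex of comb $j$. All boundaries are oriented counterclockwise.

A cocycle has the same period $x_j$ on $\partial H_1$ over every vertex of comb $j$. Follow its period on the tube over $I_i$ upwards. This period is zero at both ends, because the tube is capped. It increases by $x_j$ at a marked point of comb $j$, and is unchanged elsewhere. This proves i).

For ii), draw a path in the dual grid of $\Pi$ from $H_1$ to the square between $H_1$ and $H_2$, and from there straight up and out of $\Pi$. Do the same from $H_2$. Let $\alpha_1,\alpha_2$ be the signed crossing numbers of edges with these paths. The sum of $\alpha_m$ around $H_m$ is one, and its sum around every other square is zero. Moreover, $\alpha_1=0$ on $\partial H_2$, $\alpha_2=0$ on $\partial H_1$, and $\alpha_1=\alpha_2$ on $\partial\Pi$.

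Let $\omega_x$ vanish on edges in the base directions. On the fibre over a base vertex $v$, put
$$
\omega_x=x(v)\alpha_1+y(v)\alpha_2 .
$$
Here $x(v)=x_j$ if $v$ is on comb $j$, and $x(v)=0$ off the combs. If $v\in I_i$, then $y(v)$ is the sum of $x(v')$ over the marked points $v'\in I_i$ strictly below $v$. Otherwise $y(v)=0$.

By the properties of $\alpha_1$ and $\alpha_2$, the values of $\omega_x$ over the two ends of a base edge agree on the circle lying over that edge. So the sums around the squares of the tubes vanish. Among the fibre squares of $X$, only the caps could have a nonzero sum. That sum is $y(v)$, which is $0$ at the bottom and $\sum_{j\in J_i}x_j=0$ at the top. The periods and the bound are read off from the definition.
\end{proof}

\subsection{From the complex to a spectrogram}

\begin{proof}[Proof of Theorem \ref{thm:images}]
Take a sparse system of large size $n$ with an unknown solution $t\in\{0,1\}^n$. By linear programming compute a rational solution $t^*\in[0,1]^n$. Then $x=t-t^*$ solves the homogeneous system and $\|x\|_\infty\le1$. The cocycle $\omega_x$ of Lemma \ref{lem:complex} is not known to us. It is known modulo one, since $\omega_x\equiv-\omega_{t^*}$.

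Put $M=\lfloor n^{c_2/\ln\ln n}\rfloor$. Dilate $X$ by the factor $2M$ and subdivide it into cells of side $2$. Call the result $X_M$, and regard its vertex set $\Xi\subset2\Z^4$ as a subset of $\C^2\subset\C^d$.

\smallskip
\emph{a) A slowly varying phase.} For $\lambda\in\Xi$ let $\xi=\lambda/(2M)$. Let $v(\lambda)$ be obtained by rounding each coordinate of $\xi$ to the nearest integer, with ties rounded down. It is a vertex of the smallest cell of $X$ containing $\xi$. On the vertices of this cell, $\omega_x$ has a primitive $\phi$, which we extend multilinearly to the cell. Put $\theta(\lambda)=\phi(\xi)-\phi(v(\lambda))$.

Call $\lambda,\lambda'\in\Xi$ near if $|\lambda-\lambda'|_\infty<M$, so that $|\xi-\xi'|_\infty<\frac12$. In each coordinate, either some integer lies between the two values and both round to it, or both values lie in the same open unit interval. Hence the two cells have a common face that contains $v(\lambda)$, $v(\lambda')$ and a point within $|\xi-\xi'|$ of both $\xi$ and $\xi'$.

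Let $\Omega(\lambda,\lambda')$ be the sum of $\omega_x$ along a path from $v(\lambda)$ to $v(\lambda')$ in this face. It is computable modulo one. The two primitives are Lipschitz with constant $C$, and they may be chosen to agree on the face. Therefore
\begin{equation}\label{eq:slow}
|\theta(\lambda')-\theta(\lambda)+\Omega(\lambda,\lambda')|\le C|\lambda-\lambda'|/M .
\end{equation}
Within one cell of $X$ we have $\Omega(\lambda,\lambda')=\phi(v(\lambda'))-\phi(v(\lambda))$. So the restriction of $\Omega$ to the edges of $X_M$ is a cocycle, and its period on the subdivided path $\Gamma_j$ is $x_j$.

\smallskip
\emph{b) The data.} Define $f\in L^2(\R^d)$ and a computable function $\tilde\sigma$ by
$$
V_f=\frac12\sum_{\lambda\in\Xi}e^{2\pi i\theta(\lambda)}K_\lambda,\qquad
\tilde\sigma=\frac14\Re\sum_{\lambda,\lambda'\text{ near}}e^{2\pi i\Omega(\lambda,\lambda')}K_\lambda\overline{K_{\lambda'}} .
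$$
By Poisson summation, $\sum_{\lambda\in2\Z^4}|K_\lambda|\le\big(\sum_{k\in\Z}e^{-2\pi k^2}\big)^4<1.02$. So $\|V_f\|_\infty\le1$ and
\begin{equation}\label{eq:nodes}
|2V_f(\lambda)-e^{2\pi i\theta(\lambda)}|\le0.02,\qquad\lambda\in\Xi .
\end{equation}
Using \eqref{eq:slow} for near pairs and $1\le|\lambda-\lambda'|/M$ for the others, we get
$$
\big|\tilde\sigma-|V_f|^2\big|\le\frac CM\sum_{\lambda,\lambda'}|\lambda-\lambda'||K_\lambda||K_{\lambda'}|\le\frac CM\qquad\text{on }\C^d .
$$
Put $T=n^3$, and let $\sigma$ be a rational approximation of the positive part of $\tilde\sigma$ on $s\Z^{2d}\cap Q_T$. Since $\Xi\subset Q_{T/2}$, the promise holds with noise level $C/M$. For large $n$ this is below any fixed $\eps>0$. It is also below $T^{-c/\ln\ln T}$ if $c$ is small. The table has polynomial size both for fixed $s$ and for $s=1/T$.

\smallskip
\emph{c) Decoding.} Let $g$ solve the problem with accuracy $\delta_d$, where $s\le\delta_d$. For large $n$ we have $\big||V_g|-|V_f|\big|\le2\delta_d$ on the lattice. By Lemma \ref{lem:basic} i), $\|V_g\|_\infty\le4$ and $\||V_g|-|V_f|\|_\infty\le C\delta_d$. We fix $\delta_d$ so small that this argument is valid and Lemma \ref{lem:basic} ii) applies. In particular $|V_g|\ge\frac13$ on $\Xi$.

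Compute rational numbers $\psi(\lambda)$ within $\frac1{100}$ of $\frac1{2\pi}\arg V_g(\lambda)$. Combining Lemma \ref{lem:basic} ii) with \eqref{eq:nodes} and \eqref{eq:slow}, we see that on every edge of $X_M$
$$
\|\psi(\lambda')-\psi(\lambda)+\Omega(\lambda,\lambda')\|_\T<\tfrac18 .
$$
Let $\omega'(\lambda,\lambda')$ be the representative in $(-\frac18,\frac18)$ of the number inside the norm. It is computable. Its sum around a square of $X_M$ is an integer of modulus below $\frac12$, so $\omega'$ is a cocycle.

The periods $x_j'$ of $\omega'$ satisfy $x_j'\equiv x_j\equiv-t_j^*\pmod1$. They also satisfy $|x_j'|\le M/2$, because the subdivided path $\Gamma_j$ has $4M$ edges. Summing $\omega'$ along the subdivided edges gives a cocycle on $X$, so $x'$ solves the homogeneous system by Lemma \ref{lem:complex} i). Thus $t^*+x'$ is an integer solution of \eqref{eq:system} with maximum norm at most $M/2+1\le M$. By Lemma \ref{lem:sparse}, a polynomial-time algorithm producing $g$ implies $\mathrm P=\mathrm{NP}$.
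\end{proof}

\end{document}
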